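# Optimal Rates and Exact Bayes Risk for Posterior-Weighted Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A costly log-posterior can be replaced by a Gaussian-process surrogate whose design is guided by the current approximate posterior. Li (2026) gave upper bounds on the expected total-variation error of one such method, SALE. We sharpen these bounds and determine the smallest error achievable by any adaptive design with $T$ evaluations in dimension $d$. For Matérn-$\nu$ priors it has order $T^{-\nu/(2\nu+d)}$ with noise and $T^{-\nu/d}$ without. For squared-exponential priors it has order $T^{-1/2}(\log T/\log\log T)^{d/2}$ with noise, and equals $\exp\{-(1+o(1))(d!\,T)^{1/d}(\log T)/(2d)\}$ without. Given a fixed share of the budget, the rule implemented in SALE attains all four rates, the last up to the constant in the exponent. Its ideal rule does too, with a variance constraint added in the last case. For noisy Matérn priors we also compute the leading constant of the Bayes risk. A tempered score attains it precisely when the surrogate mean has coefficient $\nu/(3\nu+d)$.

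## 1 Introduction

Posterior sampling becomes impractical when each evaluation of the density needs a simulation or a numerical solve. A common remedy is to fit a Gaussian process (GP) to a few values of the log-density and to work with the fit (Kandasamy et al., 2017; Wang and Li, 2018; Roberts et al., 2026). It is natural to place new evaluations where the current fit has high probability. The design then depends on the object being estimated, which complicates the error analysis.

Li (2026) analyses this feedback for sampling-based adaptive active learning (SALE). That method switches at random between Bayesian optimisation (BO) and uncertainty reduction (UR). Both are guided by the expected posterior (EP), the average of the normalised densities of GP sample paths. Li's main theorem, Theorem 14, bounds the expected total-variation (TV) error under an ideal UR rule. Theorem 17 there treats the cheaper rule that is implemented.

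Table 1 lists these bounds, which leave three questions. Can the additive tolerance $\delta$ be removed? Is the implemented rule really slower than the ideal one? Could another design improve on both? We answer all three, apart from one case noted below.

**Table 1.** Expected TV error after $T$ evaluations. SE stands for squared exponential.

| Prior, evaluations | Li, ideal rule | Li, implemented rule | This paper (optimal) |
|---|---|---|---|
| Matérn, noisy | $C_\delta T^{-\frac{\nu}{2\nu+d}}+\delta$ | $T^{-\frac{\nu}{2\nu+d}}(\log T)^{\frac{4\nu+d}{4\nu+2d}}$ | $T^{-\frac{\nu}{2\nu+d}}$ |
| Matérn, exact | $C_\delta T^{-\nu/d}+\delta$ | as with noise | $T^{-\nu/d}$ |
| SE, noisy | $C_\delta T^{-1/2}(\log T)^{d/2}+\delta$ | $T^{-1/2}(\log T)^{\frac{d+1}2}$ | $T^{-1/2}\big(\frac{\log T}{\log\log T}\big)^{d/2}$ |
| SE, exact | $C_\delta e^{-c_\delta T^{1/(d+1)}}+\delta$ | as with noise | $e^{-cT^{1/d}\log T}$ |

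### 1.1 Contributions

1. We prove the rates in the last column for the implemented and ideal rules (Theorem 5). They hold for the EP and also for the plug-in posterior used in Li's experiments. Under SALE's random BO–UR allocation, the first three hold in expectation and the fourth almost surely (Corollary 6).

2. We prove matching lower bounds over all adaptive designs and all estimators (Theorem 8).

3. We identify the leading constant of the Bayes risk for noisy Matérn priors, and the constant in its exponent for exact SE evaluations. An explicit sequential rule attains both (Theorems 8 and 9).

The exception concerns exact SE evaluations with $d\ge2$. There we obtain the optimal rate for the ideal rule only after excluding points of very small variance. For the unrestricted rule we improve Li's bound but do not reach the optimum.

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

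## 2 Problem Setup and Theoretical Framework

Let $f:\Omega\to\mathbb R$ be the unnormalised log-posterior. For continuous $g$, put $p_g=e^g/\int e^g$, and let $\pi_g$ be the law with this density. The target is $\pi_f$. Spatial integrals are over $\Omega$ unless marked otherwise, $|E|$ is Lebesgue measure, and $\mathrm{TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$.

### 2.1 GP Surrogate and Adaptive Policies

At step $t=0,1,\dots$, a *policy* picks $\theta_{t+1}\in\Omega$ and observes $f(\theta_{t+1})+\varepsilon_{t+1}$. An initial design counts as the first few steps. Let $\mathcal F_t$ be generated by the first $t$ evaluations and the auxiliary randomness used so far, including any draw that decides the type of step $t$. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

### 2.2 Standing Assumptions

**Assumption 1.**

*(A1) $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior.*

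*(A2) $f\sim\mathcal{GP}(0,\kappa)$ with $\kappa$ stationary. For some $A>0$, either $\kappa(u)=Ae^{-\|u\|^2/2}$ (SE), or*
$$\kappa(u)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\omega\cdot u}\hat\kappa(\omega)\,d\omega,\qquad \hat\kappa(\omega)=A(1+\|\omega\|^2)^{-s},\qquad s=\nu+d/2,$$
*with $\nu>0$ (Matérn).*

*(A3) The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\varsigma^2)$, $\varsigma\ge0$, and independent of $f$. Each query is a measurable function of earlier evaluations and of auxiliary randomness independent of $f$ and the noise.*

The assumption is in force throughout. General length scales reduce to (A2) by a linear change of variables, which preserves TV. Given $\mathcal F_t$, or given $\mathcal F_t$ and $\theta_{t+1}$, the function $f$ follows the usual GP posterior. We write $\mu_t,\kappa_t,\sigma_t^2$ for its mean, covariance and variance, and $\bar\sigma_t=\max_\Omega\sigma_t$.

The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\Omega,\kappa,\varsigma$ and the fixed parameters of the rule under study.

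### 2.3 Surrogate Posteriors and the Bayes Risk

**Definition 2.** *The* expected posterior *$\bar\pi_t$ has density $\bar p_t=\mathbb E_tp_f$. The* plug-in posterior *is $\pi_{\mu_t}$. With $\hat\pi_t$ denoting either one, put*
$$\mathcal L_t=\mathbb E_t\,\mathrm{TV}(\hat\pi_t,\pi_f).$$
*The* Bayes risk *is $\mathfrak R_T^\star=\inf\mathbb E\,\mathrm{TV}(\tilde\pi,\pi_f)$, where the infimum is over all policies and all $\mathcal F_T$-measurable laws $\tilde\pi$.*

Every statement about $\mathcal L_t$ holds for both choices of $\hat\pi_t$. As in Li (2026), define
$$V_t=\int\sigma_t^2\,\bar p_t,\qquad \Delta_t(x)=\int\frac{\kappa_t(u,x)^2}{\sigma_t^2(x)+\varsigma^2}\,\bar p_t(u)\,du,\qquad 0/0:=0 .$$

## 3 Related Work

### 3.1 Error Bounds for Surrogate Posteriors

Stuart and Teckentrup (2018), Helin et al. (2024) and Kim and Sanz-Alonso (2025) bound Hellinger errors for space-filling or prescribed random designs. The EP is studied as an estimator by Reiser et al. (2025) and Roberts et al. (2026).

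Qing et al. (2026) analyse variance reduction under a Boltzmann weight induced by the unknown function. For SE kernels they obtain weighted mean squared error $O(T^{-1+\epsilon})$. They restrict queries to points of at least average variance. Our guarded rule borrows this constraint; see also Wenzel et al. (2021).

### 3.2 Information Gain and Greedy Approximation

Li's Theorem 17 rests on the information-gain argument of Srinivas et al. (2012). Janz et al. (2026) have determined the exact order of the maximal information gain; see also Iwazaki (2026) for the SE kernel. Inserting their bounds into Li's proof already removes the logarithm in the noisy Matérn case. For noisy SE evaluations that route still loses a factor $\sqrt{\log T}$, and it does not benefit from exact evaluations.

Rates for approximate maximisation of the variance follow from weak greedy approximation (DeVore et al., 2013; Santin and Haasdonk, 2017). Kanagawa and Hennig (2019) apply this theory to adaptively weighted variances. It transfers the order of the Kolmogorov widths to the greedy design, with a loss in constants. On an interval, Karvonen and Suzuki (2022) prove nearly matching factorial bounds for worst-case approximation with the SE kernel.

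### 3.3 Asymptotically Optimal Designs

Optimal design densities that are powers of a known weight go back to Sacks and Ylvisaker (1966). See Ritter (1996) and, for noisy data, Plaskota (1996). Comparing a greedy determinant with an extremal one is also classical (Leja, 1957; Wynn, 1970), and we use that device twice. Tempered posterior weights appear, with empirically chosen exponents, in Acerbi (2019) and El Gammal et al. (2023).

### 3.4 Position of This Paper

Here the weight is the unknown target itself, the loss is nonlinear in $f$, and the implemented rule sees only finitely many random candidates. We know of no earlier matching bounds for this Bayes risk, and of no earlier derivation of its constants or of the optimal tempering exponent.

## 4 Methods and Theory

### 4.1 From Total Variation to Posterior Standard Deviation

Adding a constant to $f$ does not change $\pi_f$, so we centre the residual. Put
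$$H_t=f-\mu_t-\int(f-\mu_t)p_{\mu_t},\qquad \tilde\sigma_t(x)^2=\mathbb E_tH_t(x)^2,\qquad J_t=\int\tilde\sigma_t\,p_{\mu_t}.$$

**Proposition 3.** *There is a bounded nondecreasing function $\eta$ with $\eta(0+)=0$, depending only on $\Omega$ and $\kappa$, with the following property. For every policy and every $\mathcal F_t$-measurable law $\tilde\pi$,*
$$\mathbb E_t\,\mathrm{TV}(\tilde\pi,\pi_f)\ge\{(2\pi)^{-1/2}-\eta(\bar\sigma_t)\}J_t,\qquad \mathcal L_t\le\{(2\pi)^{-1/2}+\eta(\bar\sigma_t)\}J_t .$$
*Moreover,*
$$J_t^2\le\int\tilde\sigma_t^2\,p_{\mu_t}\le\int\sigma_t^2\,p_{\mu_t}\le CV_t.\tag{1}$$

The proof is in Appendix A.2. Li's Proposition 13 bounds the error by $(V_t/2)^{1/2}$. The two-sided estimate shows that the relevant quantity is an average standard deviation rather than an average variance. This determines the optimal exponent in Section 4.4.

### 4.2 Optimal Rates for EP-Weighted Calibration

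**Definition 4.** *A policy designates some steps as* calibration steps*, by an $\mathcal F_t$-measurable decision at step $t$. Let $N_T$ be the number of them among steps $0,\dots,T-1$. All calibration steps use one of the following rules.*

- *The* ideal rule *picks any point with $\Delta_t(\theta_{t+1})\ge\frac12\sup_\Omega\Delta_t$.*
- *The* implemented rule *draws candidates $X_1,\dots,X_S$, possibly dependent, each with law $\bar\pi_t$ given $\mathcal F_t$. It picks the one maximising $\beta_t\mu_t+\log\sigma_t$. Here $S\ge1$ is fixed and $\beta_t\in[0,1]$ is $\mathcal F_t$-measurable.*
- *The* guarded rule *maximises $\Delta_t$ over $\{\sigma_t^2\ge\epsilon_0V_t\}$, for a fixed $\epsilon_0\in(0,1]$.*

*Queries at the other steps are arbitrary.*

The ideal rule includes the exact maximisation assumed by Li. The implemented version of SALE reuses its candidates between refresh times. We count its UR steps at refresh times as calibration steps and treat the rest as arbitrary. Its branch probability depends only on the data, so the branch may be drawn before the fresh candidates.

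We call the first three rows of Table 1 the *polynomial regimes*, and set
$$r_n=\begin{cases}n^{-\nu/(2\nu+d)},&\text{Matérn, }\varsigma>0,\\ n^{-\nu/d},&\text{Matérn, }\varsigma=0,\\ n^{-1/2}(\log n/\log\log n)^{d/2},&\text{SE, }\varsigma>0.\end{cases}$$

**Theorem 5.** *Let $T\ge n\ge3$.*

*(i) In the polynomial regimes, the ideal and implemented rules satisfy*
$$\mathbb E[\mathcal L_T\mathbf 1\{N_T\ge n\}]\le Cr_n .$$
*They satisfy $\mathbb E\mathcal L_T=O(r_T)$ provided that*
$$\sup_T\mathbb E\big[\{T/(1+N_T)\}^m\big]<\infty\quad\text{for every }m\ge1.\tag{2}$$

*(ii) For the SE kernel with $\varsigma=0$, the implemented and guarded rules satisfy*
$$\mathbb E[\mathcal L_T\mathbf 1\{N_T\ge n\}]\le C\exp(-cn^{1/d}\log n).$$

*(iii) For the SE kernel with $\varsigma=0$, the ideal rule satisfies the bound in (ii) if $d=1$. For every $d$ it satisfies that bound with right-hand side $C\exp\{-cn^{1/(d+1)}(\log n)^{d/(d+1)}\}$.*

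Since $\mathcal L_T\le1$, each bound controls $\mathbb E\mathcal L_T$ up to $\mathbb P(N_T<n)$. The next result handles this term for a random allocation.

**Corollary 6.** *Suppose that eligible steps occur with gaps bounded by a constant. At each eligible step $t$, a fresh coin makes it a calibration step with probability $1-\beta_t$. Eligibility and $\beta_t$ are determined before the coin is tossed. Assume that $\sup_t\beta_t\le\rho_\star$, where $\rho_\star<1$ is random and $(1-\rho_\star)^{-1}$ has all moments.*

*Then the ideal and implemented rules give $\mathbb E\mathcal L_T=O(r_T)$ in the polynomial regimes. In the setting of Theorem 5(ii), almost surely,*
$$\limsup_{T\to\infty}\frac{\log\mathrm{TV}(\hat\pi_T,\pi_f)}{T^{1/d}\log T}<0 .$$

Both results are proved in Appendix A.3.

**Remark 7.** In SALE, $\beta_t$ is the allocation proxy $\widehat p_{t,k}$. The eligible steps are all active steps for the ideal rule, and the refresh times for the implemented rule. Li (2026, Appendix B.5) constructs $\rho_\star$ with exactly the properties above, under the smoothness and initial-design conditions imposed there on the proxy. Corollary 6 therefore applies wherever Li's allocation results do.

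### 4.3 The Bayes Risk

For the Matérn kernel with $\varsigma>0$, let $\mathbb B$ be the unit ball and put
$$a=\frac{2\nu}{2\nu+d},\qquad q=\frac{1}{1+a/2}=\frac{2\nu+d}{3\nu+d},\qquad \|p\|_q=\Big(\int p^q\Big)^{1/q},$$
$$v=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{\|\omega\|^{2s}/A+\varsigma^{-2}}=A^{1-a}\varsigma^{2a}\,\frac{|\mathbb B|}{(2\pi)^d}\,\frac{\pi(1-a)}{\sin\pi a}.$$

**Theorem 8.**

*(i) In the polynomial regimes, $cr_T\le\mathfrak R^\star_T\le Cr_T$ for all large $T$.*

*(ii) For the Matérn kernel with $\varsigma>0$,*
$$\lim_{T\to\infty}T^{\nu/(2\nu+d)}\,\mathfrak R_T^\star=\sqrt{\frac v{2\pi}}\;\mathbb E\|p_f\|_q .$$
*If the design must be fixed in advance, the lower limit is at least $\sqrt{v/(2\pi)}\,\|\mathbb Ep_f\|_q$, which is strictly larger.*

*(iii) For the SE kernel with $\varsigma=0$,*
$$\log\mathfrak R_T^\star=-\frac{(d!)^{1/d}}{2d}\,T^{1/d}\log T+O\big(T^{1/d}\sqrt{\log T}\big).\tag{3}$$

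### 4.4 A Tempered Score Attaining the Constants

For $\alpha\ge0$, the *$\alpha$-tempered rule* chooses, at every step,
$$\theta_{t+1}\in\arg\max_{x\in\Omega}\{\alpha\mu_t(x)+\log\sigma_t(x)\}.$$
This is SALE's score with a constant coefficient, maximised over the whole domain.

A heuristic suggests the right $\alpha$. By the Wiener filter formula, a design of local intensity $\varrho$ leaves variance about $v\varrho^{-a}$. Minimising $\int p_f\varrho^{-a/2}$ for a given budget yields $\varrho\propto p_f^q$. This makes $p_f^{1-q}\sigma_t$ constant, which points to $\alpha=1-q$. The next theorem confirms this.

**Theorem 9.** *Consider the $\alpha$-tempered rule.*

*(i) For the Matérn kernel with $\varsigma>0$, almost surely and in $L^1$,*
$$T^{\nu/(2\nu+d)}\mathcal L_T\longrightarrow\sqrt{\frac v{2\pi}}\;\Phi_\alpha(p_f),\qquad \Phi_\alpha(p)=\Big(\int p^{2\alpha/a}\Big)^{a/2}\int p^{1-\alpha}.$$
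*Hence $\mathbb E\mathcal L_T/\mathfrak R^\star_T\to1$ if and only if $\alpha=\nu/(3\nu+d)$.*

*(ii) For the SE kernel with $\varsigma=0$ and every $\alpha\ge0$, $\log\mathbb E\mathcal L_T$ has the expansion (3).*

Theorems 8 and 9 are proved in Appendix A.4.

**Remark 10.** The choice $\alpha=0$ is maximum-variance sampling, and $\alpha=1$ is the entropy rule of Wang and Li (2018). Hölder's inequality gives $\Phi_1(p)>\Phi_0(p)=|\Omega|^{a/2}$ for nonconstant $p$. With a Matérn prior and noise, full posterior weighting of this score is thus asymptotically worse than none. The optimal partial weighting is better than both.

## 5 Conclusion

We have determined the best achievable TV error for GP-surrogate inference in four standard regimes. The inexpensive rule implemented in SALE is rate-optimal in each, up to the constant in the exponent for exact SE evaluations. With Matérn priors and noise, adaptivity strictly lowers the leading constant, and one tempering exponent captures the whole gain.

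Like Li's theory, these results assume a correctly specified prior, fixed hyperparameters and exact posterior computations. The leading constants for exact Matérn and noisy SE evaluations remain open. So does the rate of the unguarded ideal rule for exact SE evaluations with $d\ge2$.

## Appendix A. Proofs

### A.1 Notation and Useful Results

Translate $\Omega$ so that it contains $0$, and let $R=\max\{1,\operatorname{diam}\Omega\}$. Write $\operatorname{osc}g=\max_\Omega g-\min_\Omega g$. We call $\sigma_t(\theta_{t+1})$ the *pivot* of step $t$.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^d$. Its norm is translation invariant. In the Matérn case $\|h\|_{\mathcal K}^2=(2\pi)^{-d}\int_{\mathbb R^d}|\hat h|^2/\hat\kappa$, so $\mathcal K=H^s(\mathbb R^d)$.

The posterior covariance $\kappa_t$ is the reproducing kernel for
$$\|h\|_t^2=\|h\|_{\mathcal K}^2+\varsigma^{-2}\sum_{i\le t}h(\theta_i)^2 .$$
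When $\varsigma=0$, the last term means that $h$ must vanish on the design. Consequently
$$\sigma_t(x)=\sup_{\|h\|_t\le1}|h(x)|,\qquad \tilde\sigma_t(x)=\sup_{\|h\|_t\le1}\Big|h(x)-\int hp_{\mu_t}\Big|.\tag{A.1}$$

Take any finite set $\mathcal T$ of steps, and let $K$ be the prior Gram matrix of their queries. Discarding the other observations can only increase variances, so Cholesky factorisation gives
$$\prod_{t\in\mathcal T}\{\sigma_t^2(\theta_{t+1})+\varsigma^2\}\le\det(K+\varsigma^2I).\tag{A.2}$$

For the SE kernel, the functions $(A/\mathbf m!)^{1/2}x^{\mathbf m}e^{-\|x\|^2/2}$, $\mathbf m\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal K$. At most $k^d$ of them have degree below $k$. At $x\in\Omega$, the squares of the others sum to
$$Ae^{-\|x\|^2}\sum_{j\ge k}\frac{\|x\|^{2j}}{j!}\le\frac{AR^{2k}}{k!}=:e_k^2.\tag{A.3}$$

The next lemma uses martingale envelopes, as does Li (2026).

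**Lemma 11.** *(a) Let $\Lambda_t=\max_{t'\le t}\mathbb E_{t'}e^{\operatorname{osc}f}$ and $\Lambda=\sup_t\Lambda_t$. Every moment of $\Lambda$ is bounded uniformly over policies, and*
$$\Lambda_t^{-1}\le|\Omega|\,\bar p_t\le\Lambda_t,\qquad e^{\operatorname{osc}\mu_t}\le\Lambda_t .$$

*(b) For the SE kernel and each integer $k\ge1$, with probability at least $1-e^{-k^2}$ we have $\operatorname{osc}\mu_t\le Ck$ and $\bar p_t\le Ck^d$ for all $t$.*

*Proof.* (a) The moment bound follows from Fernique's theorem and Doob's inequality. For the rest, use $|\log(|\Omega|p_f)|\le\operatorname{osc}f$ and conditional Jensen.

(b) Let $Y=1+\max_\Omega\|\nabla f\|$. Shrink $\Omega$ by the factor $1/(RY)$ towards a maximiser of $f$. On the resulting subset of $\Omega$ we have $f\ge\max f-1$, so $p_f\le CY^d$. Thus $\bar p_t\le C\,\mathbb E_tY^d$ and $\operatorname{osc}\mu_t\le R(\mathbb E_tY^d)^{1/d}$.

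Fernique's theorem gives $(\mathbb EY^m)^{1/m}\le C\sqrt m$. By Doob's inequality,
$$\mathbb P\Big(\sup_t\mathbb E_tY^d>y^d\Big)\le \mathbb E(Y/y)^{dk^2}\le(Ck/y)^{dk^2}.$$
Take $y=eCk$. ∎

### A.2 Proof of Proposition 3

Condition on $\mathcal F_t$. Write $G=f-\mu_t$, $H=H_t$, $p=p_{\mu_t}$ and $z=\int e^Hp$. Since $\int Hp=0$, we have $z-1=\int(e^H-1-H)p\ge0$. Also $p_f=pe^H/z$, so
$$\mathcal R:=p_f-p-pH=p(e^H-1-H)-pe^H(1-1/z).$$
It follows that
$$\int|\mathcal R|\le2(z-1)\le\|H\|_\infty e^{\|H\|_\infty}\int|H|p .$$
By Cauchy–Schwarz and $\|H\|_\infty\le2\|G\|_\infty$,
$$\mathbb E_t\int|\mathcal R|\le2\big(\mathbb E_t\|G\|_\infty^4\big)^{1/4}\big(\mathbb E_te^{8\|G\|_\infty}\big)^{1/4}J_t .$$

The kernel $\kappa-\kappa_t$ is a covariance. A prior path can therefore be written as $G$ plus an independent centred process. By Jensen, $\mathbb E_t\Psi(G)\le\mathbb E\Psi(f)$ for every continuous convex $\Psi\ge0$ on $C(\Omega)$. This bounds the exponential moment.

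Let $m_\delta$ be the size of a $\delta$-net of $\Omega$, and let $\operatorname{mod}_\delta$ denote the modulus of continuity. The same comparison gives
$$\big(\mathbb E_t\|G\|_\infty^4\big)^{1/4}\le\inf_{\delta>0}\Big[2m_\delta\bar\sigma_t+\{\mathbb E\operatorname{mod}_\delta(f)^4\}^{1/4}\Big].\tag{A.4}$$
The right side is a nondecreasing function of $\bar\sigma_t\le\sqrt{\kappa(0)}$ and tends to $0$ with it. Hence $\mathbb E_t\int|\mathcal R|\le\eta(\bar\sigma_t)J_t$ for some $\eta$ as in the statement.

Next, $\frac12\mathbb E_t\int|H|p=J_t/\sqrt{2\pi}$. The upper bounds follow from $p_f-p=pH+\mathcal R$ and $\bar p_t-p=\mathbb E_t\mathcal R$.

For the lower bound, let $\zeta=\pi_{\mu_t}-\tilde\pi$, and let $\|\cdot\|_1$ be the total mass norm on signed measures. Because $H$ is symmetric,
$$\mathbb E_t\|pH+\zeta\|_1=\tfrac12\mathbb E_t\big(\|pH+\zeta\|_1+\|pH-\zeta\|_1\big)\ge\mathbb E_t\|pH\|_1 .$$
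Subtracting the remainder proves the claim.

The first two inequalities in (1) follow from Cauchy–Schwarz and $\int H^2p\le\int G^2p$. The last follows from $\bar p_t\ge p\,\mathbb E_te^{-2\|G\|_\infty}\ge p\,e^{-2\mathbb E\|f\|_\infty}$. ∎

### A.3 Proofs of Theorem 5 and Corollary 6

#### A.3.1 The Polynomial Regimes

We work with the unweighted quantities
$$U_t=\int\sigma_t^2,\qquad D_t(x)=\frac{\int\kappa_t(u,x)^2\,du}{\sigma_t^2(x)+\varsigma^2}.$$
They satisfy $U_{t+1}=U_t-D_t(\theta_{t+1})$ along every path. Let $b=d/(2\nu)$ for exact Matérn evaluations, $b=1+d/(2\nu)$ for noisy Matérn evaluations, and $b=1$ for noisy SE evaluations.

**Lemma 12.** *At a calibration step with $\Lambda_t\le L$, the ideal and implemented rules satisfy*
$$\mathbb E_tD_t(\theta_{t+1})\ge\gamma\,(U_t-u_*)_+^{1+b}.$$
*For Matérn kernels, $\gamma=cL^{-C}$ and $u_*=0$. For the noisy SE case, one may take $\gamma=cL^{-C}k^{-d}$ and $u_*=CL^Ck^{d/2}e_k$ with any integer $k\ge1$.*

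*Proof.* By Lemma 11(a), the ideal rule has $D_t(\theta_{t+1})\ge\sup D_t/(2L^2)$. The supremum dominates the expected decrease under the implemented rule, so it suffices to treat that rule. Its pivot is at least $\sigma_t(X_1)/L$, whence
$$\mathbb E_t\sigma_t^2(\theta_{t+1})\ge L^{-3}U_t/|\Omega|.\tag{A.5}$$
Fix $x$ with $\sigma_t(x)>0$ and put $h=\kappa_t(\cdot,x)/\sigma_t(x)$. Then
$$\|h\|_{\mathcal K}\le1,\qquad h(x)=\sigma_t(x),\qquad D_t(x)=\frac{\sigma_t^2(x)}{\sigma_t^2(x)+\varsigma^2}\,\|h\|^2_{L^2(\Omega)} .$$

*Matérn kernels.* The interior of $\Omega$ is a Lipschitz domain. It has one extension operator that is bounded on $L^2$ and on every integer-order Sobolev space (Stein, 1970, Chapter VI, Theorem 5). By interpolation, the extension of $h|_\Omega$ has $H^s$ norm at most $C$. Its $L^2$ norm is at most $C\|h\|_{L^2(\Omega)}$. Splitting its Fourier integral at radius $y>0$ gives
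$$h(x)\le C\big(y^{d/2}\|h\|_{L^2(\Omega)}+y^{-\nu}\big).$$
Choose $y$ with $Cy^{-\nu}=h(x)/2$. Then $\|h\|_{L^2(\Omega)}\ge c\,\sigma_t(x)^{1+d/(2\nu)}$, so $D_t(x)\ge c\,\sigma_t(x)^{2(1+b)}$. Jensen's inequality and (A.5) finish this case.

*SE kernel.* Let $\mathcal V$ be the span of the basis functions of degree below $k$. Let $(\varphi_i)$ be an $L^2(\Omega)$-orthonormal basis of $\mathcal V$. Put $\mathcal C=1+\sum_i\varphi_i^2$, so that $\int\mathcal C\le Ck^d$.

By (A.3), $h$ is within $e_k$ of an element of $\mathcal V$, uniformly on $\Omega$. Hence $\sigma_t(x)\le\mathcal C(x)^{1/2}(\|h\|_{L^2(\Omega)}+Ce_k)$. Multiplying by $\sigma_t(x)\le\sqrt A$ gives
$$\sigma_t^2(x)\le C\,\mathcal C(x)^{1/2}\{D_t(x)^{1/2}+e_k\}.$$
The query is one of the candidates, so $\mathbb E_t\mathcal C(\theta_{t+1})\le\sum_{i\le S}\mathbb E_t\mathcal C(X_i)\le CLk^d$. Cauchy–Schwarz and (A.5) now yield
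$$L^{-3}U_t\le C(Lk^d)^{1/2}\big[\{\mathbb E_tD_t(\theta_{t+1})\}^{1/2}+e_k\big],$$
which rearranges to the claim. ∎

*Proof of Theorem 5(i).* Fix $L\ge1$. Let $\tau_j$ be the $j$th calibration step, which is a stopping time, and put
$$u_j=\mathbb E\big[U_{\tau_j}\mathbf 1\{\tau_j<\infty,\ \Lambda_{\tau_j}\le L\}\big].$$
The sequence $U_t$ is nonincreasing and $\Lambda_t$ is nondecreasing. Lemma 12 and Jensen's inequality therefore give $u_{j+1}\le u_j-\gamma(u_j-u_*)_+^{1+b}$. While $u_{j+1}>u_*$, convexity of $y\mapsto y^{-b}$ implies
$$(u_{j+1}-u_*)^{-b}\ge(u_j-u_*)^{-b}+b\gamma .$$
Thus $u_n\le u_*+\{b\gamma(n-1)\}^{-1/b}$.

In the SE case, take the least $k\ge1$ with $e_k\le1/n$, so that $k\le C\log n/\log\log n$. Since $U_T\le U_{\tau_n}$ on $\{N_T\ge n\}$, in all three regimes
$$\mathbb E[U_T\mathbf 1\{\Lambda\le L,\ N_T\ge n\}]\le CL^Cr_n^2.\tag{A.6}$$

Proposition 3 and Lemma 11(a) give $\mathcal L_T\le C(\Lambda U_T)^{1/2}$. Split according to $2^{i-1}\le\Lambda<2^i$ and use Cauchy–Schwarz:
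$$\mathbb E[\mathcal L_T\mathbf 1\{N_T\ge n\}]\le Cr_n\sum_{i\ge1}2^{Ci}\,\mathbb P(\Lambda\ge2^{i-1})^{1/2}\le Cr_n .$$

Under (2), every moment of $\Xi=\max\{\Lambda,T/(1+N_T)\}$ is bounded uniformly in $T$. We have $\mathbb E[U_T\mathbf 1\{\Xi\le L\}]\le CL^Cr_T^2$. For $L\le T/8$ this follows from (A.6) with $n=\lceil T/(2L)\rceil$. For $L>T/8$ it follows from $U_T\le U_0$. Splitting according to $\Xi$ in the same way gives $\mathbb E\mathcal L_T=O(r_T)$. ∎

#### A.3.2 Exact Evaluations with the SE Kernel

Let $k_j$ be the least $k\ge0$ with $\binom{k+d}{d}\ge j$. Then $k_j=(d!\,j)^{1/d}+O(1)$, and fewer than $j$ monomials have degree below $k_j$. Part (c) below is a Remez-type inequality. Its reduction to a line follows Brudnyi and Ganzburg (1973).

**Lemma 13.** *Let $\kappa$ be SE and $\varsigma=0$. For every design the following hold.*

*(a) With $k=k_{t+2}$, both $\int\sigma_t$ and $\int\tilde\sigma_t$ are at least $C^{-k}/\sqrt{k!}$.*

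*(b) The squared pivots of any $n$ steps have product at most $\prod_{j=1}^n(n\,e_{k_j}^2)$.*

*(c) For compact $E\subset\Omega$ with $|E|>0$ and every integer $m\ge1$,*
$$\bar\sigma_t\le(Cm/|E|)^m\max_E\sigma_t+C^m/\sqrt{m!}.$$

*Proof.* (a) Fix a cube $Q\subset\Omega$. The polynomials of degree at most $k$ form a space of dimension at least $t+2$. So there is one, $P$, with $\int_QP^2=1$, such that $h=Pe^{-\|x\|^2/2}$ vanishes on the design and $\int hp_{\mu_t}=0$.

Expanding $P$ in the tensor Legendre polynomials of $Q$ shows that its monomial coefficients have absolute sum at most $C^k$. Hence $\|h\|_t\le C^k\sqrt{k!}$ and $\max_Q|P|\le C^k$. The latter gives $\int_Q|P|\ge C^{-k}$. Now apply (A.1).

(b) By (A.3), the Gram matrix is the sum of a matrix of rank below $j$ and a positive semidefinite matrix of trace at most $ne_{k_j}^2$. Its $j$th largest eigenvalue is therefore at most $ne_{k_j}^2$. Apply (A.2).

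(c) Fix $x\in\Omega$ and $h$ with $\|h\|_t\le1$. Integrating in polar coordinates shows that some ray from $x$ meets $E$ in a set of length at least $c|E|$. This set contains $m$ points at mutual distances at least $c|E|/(2m)$.

Interpolate $h$ along the ray at these points. The Lagrange basis polynomials at $x$ have absolute sum at most $(Cm/|E|)^m$. By the reproducing property, every $m$th derivative of $h$ in a unit direction is bounded by $\{A(2m-1)!!\}^{1/2}\le(A2^mm!)^{1/2}$. The interpolation remainder is thus at most $C^m/\sqrt{m!}$. Since $|h|\le\sigma_t$, taking suprema over $h$ and $x$ proves (c). ∎

*Proof of Theorem 5(ii).* We may assume that $n$ is large. Put $k=\lceil n^{1/d}\rceil$. Let $\chi_t$ be the lower $1/k$-quantile of $\sigma_t$ under $\bar\pi_t$, so that
$$\bar\pi_t(\sigma_t<\chi_t)\le1/k\le\bar\pi_t(\sigma_t\le\chi_t).$$

Under the implemented rule, call a calibration step *good* if $\sigma_t(X_1)\ge\chi_t$. Each calibration step fails to be good with conditional probability at most $1/k$. By a union bound over subsets, at least $n/2$ of the first $n$ fail with probability at most $2^nk^{-n/2}$. Under the guarded rule, call every calibration step good; its squared pivot is at least $\epsilon_0V_t\ge\epsilon_0\chi_t^2/2$.

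Discard this failure event and the exceptional event of Lemma 11(b), and suppose that $N_T\ge n$. There are then at least $\lceil n/2\rceil$ good steps before $T$. Each has pivot at least $e^{-Ck}\chi_t$. By Lemma 13(b), one of them has pivot at most $e^{-c_1k\log k}$, for a constant $c_1\in(0,1)$.

At that step, the set $E=\{\sigma_t\le\chi_t\}$ satisfies
$$|E|\ge ck^{-d-1},\qquad \max_E\sigma_t\le e^{Ck-c_1k\log k}.$$
Lemma 13(c) with $m=\lceil c_1k/(2d+4)\rceil$ gives $\bar\sigma_T\le\bar\sigma_t\le e^{-ck\log k}$. Proposition 3 gives $\mathcal L_T\le C\bar\sigma_T$. Therefore
$$\mathbb E[\mathcal L_T\mathbf 1\{N_T\ge n\}]\le Ce^{-ck\log k}+2^nk^{-n/2}+e^{-k^2},$$
which is the required bound. ∎

*Proof of Theorem 5(iii).* The ideal rule never repeats a point, because $\Delta_t$ vanishes on the design and has positive supremum. If $d=1$, interpolation at $n$ distinct design points, as in Lemma 13(c), gives $\bar\sigma_T\le C^n/\sqrt{n!}$.

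For general $d$ we use two observations of Li (2026). First, the tower property gives $\mathbb E_tV_{t+1}=V_t-\mathbb E_t\Delta_t(\theta_{t+1})$. Second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\kappa_t$ on $L^2(\bar\pi_t)$, which sum to $V_t$. Averaging $\Delta_t$ against the density $\sigma_t^2\bar p_t/V_t$ gives $\sup\Delta_t\ge\sum_i\lambda_i^2/V_t$.

Since $\kappa_t\preceq\kappa$, (A.3) implies $\sum_{i>k^d}\lambda_i\le e_k^2$, whatever the law $\bar\pi_t$. By Cauchy–Schwarz,
$$\sup\Delta_t\ge\frac{(V_t-e_k^2)_+^2}{k^dV_t}\ge\frac{V_t-2e_k^2}{k^d}.$$
With $y=1-1/(2k^d)$, the process $y^{-\min(N_t,n)}(V_t-2e_k^2)$ is therefore a supermartingale. It follows that
$$\mathbb E[V_T\mathbf 1\{N_T\ge n\}]\le Ay^n+2e_k^2 .$$
Take $k=\lceil(n/\log n)^{1/(d+1)}\rceil$ and use $\mathcal L_T\le CV_T^{1/2}$. ∎

#### A.3.3 Random Allocation

*Proof of Corollary 6.* Realise the coins at eligible steps by i.i.d. uniform variables $\xi_i$, with calibration when $\xi_i$ exceeds the current $\beta_t$. For large $T$ there are at least $m=\lceil cT\rceil$ eligible steps before $T$. Thus $N_T\ge\#\{i\le m:\xi_i>\rho_\star\}$.

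For $1/m\le\epsilon\le1/4$ and every $j$, the Markov and Chernoff inequalities give
$$\begin{aligned}\mathbb P(1+N_T\le\epsilon m)&\le\mathbb P(1-\rho_\star<\sqrt\epsilon)+\mathbb P\{\mathrm{Bin}(m,\sqrt\epsilon)\le m\sqrt\epsilon/2\}\\&\le C_j\epsilon^j+e^{-1/(8\sqrt\epsilon)} .\end{aligned}$$
For $\epsilon<1/m$ the probability is zero. This proves (2), and hence the first claim.

By Glivenko–Cantelli, $\liminf N_T/T>0$ almost surely. For each integer $j\ge1$, apply Theorem 5(ii) with $n=\lceil T/j\rceil$. By Markov's inequality and Borel–Cantelli, almost surely
$$\mathrm{TV}(\hat\pi_T,\pi_f)\mathbf 1\{N_T\ge T/j\}\le\exp(-c_jT^{1/d}\log T)$$
for all large $T$. For some $j$ the indicator is eventually one. ∎

### A.4 Proofs of Theorems 8 and 9

#### A.4.1 Local Estimates for Noisy Matérn Evaluations

For a cube $Q$, put $v_Q(n)=v(|Q|/n)^a$.

**Lemma 14.** *Let $\kappa$ be Matérn and $\varsigma>0$. Fix a cube $Q$ and $M<\infty$. The following hold as $n\to\infty$, uniformly over designs.*

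*(a) If $Q\subset\Omega$ contains at most $n$ of $\theta_1,\dots,\theta_t$, then*
$$\frac1{|Q|}\int_Q\sigma_t\ge(1-o(1))\,v_Q(n)^{1/2}.$$
*The same holds for $\tilde\sigma_t$ if $p_{\mu_t}\le M$.*

*(b) For any set $\mathcal T$ of $n$ steps whose queries lie in $Q$,*
$$\sum_{t\in\mathcal T}\varsigma^2\log\{1+\sigma_t^2(\theta_{t+1})/\varsigma^2\}\le(1+o(1))\,\frac{n\,v_Q(n)}{1-a}.$$

*Proof.* (a) Put $W(\omega)=\|\omega\|^{2s}/A+\varsigma^{-2}$ and $\mathcal E(\phi)=(2\pi)^{-d}\int_{\mathbb R^d}W|\hat\phi|^2$. The function with Fourier transform $1/(vW)$ has $\phi(0)=1$ and $\mathcal E(\phi)=1/v$. The norm $\mathcal E^{1/2}$ is equivalent to the $H^s$ norm. By density, for each $\epsilon>0$ there is $\phi\in C_c^\infty(\mathbb R^d)$ with $\phi(0)=1$ and $\mathcal E(\phi)\le(1+\epsilon)/v$.

Set $\varrho=n/|Q|$, $r=\varrho^{-1/(2s)}$ and $h_x=\phi((\cdot-x)/r)$. Let $Q^-$ be the set of $x$ for which $h_x$ is supported inside $Q$, so that $|Q^-|\to|Q|$. Since $r^{d-2s}=\varrho r^d=\varrho^a$,
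$$\begin{aligned}\frac1{|Q^-|}\int_{Q^-}\|h_x\|_t^2\,dx&\le\frac{r^{d-2s}}{(2\pi)^dA}\int_{\mathbb R^d}(r^2+\|\omega\|^2)^s|\hat\phi|^2+\frac{nr^d}{\varsigma^2|Q^-|}\int_{\mathbb R^d}\phi^2\\&=(1+o(1))\,\varrho^a\mathcal E(\phi).\end{aligned}$$
By (A.1), $\sigma_t(x)\ge1/\|h_x\|_t$ and $\tilde\sigma_t(x)\ge(1-Mr^d\|\phi\|_{L^1})/\|h_x\|_t$. Apply Jensen's inequality to $y\mapsto y^{-1/2}$, and let $\epsilon\downarrow0$.

(b) By (A.2), the sum is at most $\varsigma^2\log\det(I+K/\varsigma^2)$. Let $Q$ have side $\ell$, and fix $\ell'>\ell$. Poisson summation gives
$$\sum_{z\in\mathbb Z^d}\kappa(u+\ell'z)=\sum_{z\in\mathbb Z^d}c_ze^{2\pi iz\cdot u/\ell'},\qquad c_z=(\ell')^{-d}\hat\kappa(2\pi z/\ell').$$
Away from the origin, the Matérn kernel is smooth with exponentially decaying derivatives. The terms with $z\ne0$ on the left therefore sum to a smooth even function on $(-\ell',\ell')^d$. Multiply that function by a smooth even cutoff supported there and equal to one on $[-\ell,\ell]^d$. The product has a Fourier series of period $2\ell'$ with real, rapidly decreasing coefficients $c_z'$.

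On $[-\ell,\ell]^d$, the kernel $\kappa$ is the difference of the two series. Replacing $-c_z'$ by $|c'_z|$ gives $K\preceq BB^*$, where the columns of $B$ have squared norms $nc_z$ and $n|c_z'|$. Apply Hadamard's inequality to finite sections of $I+B^*B/\varsigma^2$ and pass to the limit:
$$\log\det(I+K/\varsigma^2)\le\sum_z\log(1+nc_z/\varsigma^2)+\sum_z\log(1+n|c'_z|/\varsigma^2).$$

The second sum is $O(n^\epsilon)$ for every $\epsilon>0$. In the first, the term $z=0$ is $O(\log n)$. The remaining terms are bounded by a Riemann sum of the integrable, radially decreasing function $F(\omega)=\log(1+A\varsigma^{-2}\|\omega\|^{-2s})$. With $\varrho'=n/(\ell')^d$, they total at most
$$(1+o(1))\,(\ell')^d(\varrho')^{1-a}(2\pi)^{-d}\int_{\mathbb R^d}F .$$
By scaling, $\int_{\mathbb R^d}\log(1+yA\varsigma^{-2}\|\omega\|^{-2s})\,d\omega=y^{1-a}\int_{\mathbb R^d} F$. Differentiating at $y=1$ gives $(2\pi)^{-d}\int_{\mathbb R^d} F=v/\{\varsigma^2(1-a)\}$. Finally let $\ell'\downarrow\ell$. ∎

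#### A.4.2 Lower Bounds

Take any policy and estimator with budget $T$. Append evaluations at the first $\lceil\sqrt T\rceil$ terms of a fixed dense sequence in $\Omega$, and let $t=T+\lceil\sqrt T\rceil$. The estimator remains $\mathcal F_t$-measurable.

The added points alone force $\bar\sigma_t\to0$, as one sees by averaging observations in small balls. This convergence is deterministic and uniform over policies. Proposition 3 therefore bounds the risk below by $(1-o(1))\,\mathbb EJ_t/\sqrt{2\pi}$.

The event $\{\operatorname{osc}\mu_t\le2\,\mathbb E\operatorname{osc}f\}$ has probability at least $1/2$, and on it $c\le p_{\mu_t}\le C$. In the first three cases below we work on this event.

*Exact Matérn evaluations.* Choose $r=ct^{-1/d}$ so that at least half of $\Omega$ lies at distance at least $r$ from the design. Fix a smooth $\phi$ supported in the open unit ball, with $\phi(0)=1$. For such a point $x$, the function $h=\phi((\cdot-x)/r)$ vanishes on the design. It satisfies $\|h\|_t\le Cr^{-\nu}$ and $|\int hp_{\mu_t}|\le Cr^d$. By (A.1), $J_t\ge cT^{-\nu/d}$ for large $T$.

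*Noisy SE evaluations.* Let
$$P_k(u)=\frac{\sin\{(2k+1)\arcsin u\}}{(2k+1)u}.$$
Up to sign this is a Chebyshev polynomial divided by $(2k+1)u$. It has degree $2k$, its coefficients have absolute sum at most $C^k$, and $P_k(0)=1$. On $[-1,1]$ we have $|P_k(u)|\le\min\{1,1/(k|u|)\}$. Hence $\phi(u)=e^{-\|u\|^2/2}\prod_{i\le d}P_k(u_i/R)$ satisfies
$$\phi(0)=1,\qquad\|\phi\|_{\mathcal K}^2\le C^k\{(2k)!\}^d,\qquad\int_{[-R,R]^d}\phi^2\le Ck^{-d}.$$
Take $k=\lfloor c\log T/\log\log T\rfloor$, with $c$ so small that $\|\phi\|^2_{\mathcal K}\le\sqrt T$. For $h_x=\phi(\cdot-x)$, the average of $\|h_x\|_t^2$ over $x\in\Omega$ is at most $CTk^{-d}$. Also $|\int h_xp_{\mu_t}|\le Ck^{-d/2}$. By (A.1) and Jensen, $J_t\ge c(k^d/T)^{1/2}$.

*Exact SE evaluations.* Lemma 13(a) gives $J_t\ge C^{-k}/\sqrt{k!}$ with $k=k_{t+2}$. Stirling's formula yields the lower bound in (3), with error $O(T^{1/d})$.

*Noisy Matérn evaluations.* Fix $\epsilon>0$, $M<\infty$ and a grid of half-open cubes of side $\ell$. Let $Q$ range over the cubes contained in $\Omega$. Let $n_Q$ be $\lceil\sqrt T\rceil$ plus the number of design points in $Q$, so that $\sum_Qn_Q\le(1+o(1))T$.

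On the event $\{\|f-\mu_t\|_\infty\le\epsilon,\ \operatorname{osc}f\le M\}$, the density $p_{\mu_t}$ is uniformly bounded and at least $e^{-2\epsilon}p_f$. There Lemma 14(a) gives
$$J_t\ge(1-o(1))\,e^{-2\epsilon}\sqrt v\sum_Q|Q|^{1/q}\,n_Q^{-a/2}\inf_Qp_f .\tag{A.7}$$
By Hölder's inequality, the sum is at least
$$\Big(\sum_Qn_Q\Big)^{-a/2}\Big(\sum_Q|Q|\inf_Qp_f^q\Big)^{1/q}.$$
The last factor is at most $\|p_f\|_q\le|\Omega|^{a/2}$. By (A.4), $\mathbb P(\|f-\mu_t\|_\infty>\epsilon)\to0$ uniformly over policies. Take expectations and let $T\to\infty$. Then let $\epsilon\downarrow0$, $M\uparrow\infty$ and $\ell\downarrow0$. This proves
$$\liminf_{T\to\infty}T^{a/2}\mathfrak R_T^\star\ge\sqrt{v/(2\pi)}\;\mathbb E\|p_f\|_q .$$

For a fixed design the $n_Q$ are deterministic, so we may take expectations in (A.7) before applying Hölder. This replaces $\mathbb E\|p_f\|_q$ by $\|\mathbb Ep_f\|_q$. The latter is strictly larger by the reverse Minkowski inequality for $q<1$, because the density $p_f$ is not deterministic.

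This proves all the lower bounds in Theorem 8. The upper bounds follow from Theorem 5(i) with $N_T=T$ and from Theorem 9, which we prove next.

#### A.4.3 The Tempered Rule

*Proof of Theorem 9(i).*

*Step 1: a preliminary rate.* Each pivot is at least $\Lambda^{-\alpha}\bar\sigma_t$. Apply Lemma 14(b) to a cube containing $\Omega$. Since $\bar\sigma_t$ is bounded and nonincreasing, we obtain
$$\bar\sigma_T^2\le C\Lambda^{2\alpha}T^{-a}.\tag{A.8}$$
The $C(\Omega)$-valued martingale $\mu_t=\mathbb E_tf$ converges uniformly almost surely. Its limit is $f$, because $\mathbb E\sigma_t^2(x)\to0$ for each $x$.

Fix a path with $\mu_t\to f$ and $\Lambda<\infty$. Constants may depend on this path until the end of Step 3. Put
$$p=p_f,\qquad w=p^{2\alpha},\qquad\Gamma_t=\max_\Omega w\sigma_t^2,\qquad m_t=(v/\Gamma_t)^{1/a}.$$
Then $\Gamma_t\downarrow0$, and uniform convergence of $\mu_t$ gives
$$w(\theta_{t+1})\,\sigma_t^2(\theta_{t+1})=(1-o(1))\,\Gamma_t.\tag{A.9}$$

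*Step 2: counting points in a cube.* Take a grid of half-open cubes of side $\ell$. Let $n_Q$ count the points among $\theta_1,\dots,\theta_T$ that lie in $Q$. Write $o_\ell(1)$ for a term that vanishes as $\ell\downarrow0$, uniformly in $Q$.

Every squared pivot before step $T$ is at least $c\Gamma_T$. If $n_Q\to\infty$, Lemma 14(b) gives $\Gamma_T\le Cv_Q(n_Q)$ for large $T$. Hence, whether or not $n_Q$ diverges,
$$\limsup_Tn_Q/m_T\le C|Q|,\tag{A.10}$$
with $C$ independent of $Q$ and $\ell$.

Now let $Q\subset\Omega$. Lemma 14(a) and $\bar\sigma_T\to0$ imply $n_Q\to\infty$. The same lemma gives
$$\Gamma_T\ge(1-o(1))\,v_Q(n_Q)\inf_Qw.\tag{A.11}$$

For the reverse inequality, let $t_j$ be the step at which $Q$ receives its $j$th point. Put $M_j=\sup_Q\sigma_{t_j}^2$ and $\gamma_Q=\sup_Qw/\inf_Qw=1+o_\ell(1)$. By (A.9), the squared pivot at $t_j$ is at least $(1-o(1))M_j/\gamma_Q$. The pivots tend to zero, so the two parts of Lemma 14 give
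$$M_j\ge(1-o(1))\,v_Q(j),\qquad\sum_{j\le n}M_j\le(\gamma_Q+o(1))\frac{n\,v_Q(n)}{1-a}.$$
These bounds almost meet, because $\sum_{j\le n}v_Q(j)\sim nv_Q(n)/(1-a)$. Fix $\delta\in(0,1)$ and subtract the terms with $j\le(1-\delta)n$. Since $M_j$ is nonincreasing,
$$\limsup_n\frac{M_n}{v_Q(n)}\le\frac{\gamma_Q-(1-\delta)^{1-a}}{(1-a)\delta}.$$
The infimum of the right side over $\delta$ is $1+o_\ell(1)$.

With $n=n_Q$, (A.9) also gives $\Gamma_T\le\Gamma_{t_n}\le(1+o(1))M_n\sup_Qw$. Combining this with (A.11), both the lower and upper limits of $n_Q/m_T$ are
$$(1+o_\ell(1))\int_Qw^{1/a}.\tag{A.12}$$

*Step 3: the limiting standard deviation.* The cubes that meet $\partial\Omega$ have total volume $o_\ell(1)$. Sum (A.10) over those cubes and (A.12) over the others, and let $\ell\downarrow0$. This gives $T/m_T\to Z:=\int p^{2\alpha/a}$.

Put $\psi=\sqrt v\,Z^{a/2}p^{-\alpha}$. By the definition of $\Gamma_T$, we have $T^{a/2}\sigma_T\le(1+o(1))\psi$ uniformly. Since $p_{\mu_T}/p\to1$ uniformly, (1) implies
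$$\limsup_TT^a\int\tilde\sigma_T^2\,p\le\int\psi^2p .$$
For $Q\subset\Omega$, Lemma 14(a) and (A.12) give $\liminf_TT^{a/2}\int_Q\tilde\sigma_T\ge(1-o_\ell(1))\int_Q\psi$. The function $\psi p$ is continuous and positive, so
$$\liminf_TT^{a/2}\int\tilde\sigma_T\,\psi p\ge\int\psi^2p .$$
Expanding the square now shows that $\int(T^{a/2}\tilde\sigma_T-\psi)^2p\to0$. Therefore $T^{a/2}J_T\to\int\psi p=\sqrt v\,\Phi_\alpha(p)$.

*Step 4: conclusion.* Proposition 3 gives the almost sure limit. By (A.8), $T^{a/2}\mathcal L_T\le C\Lambda^\alpha$ with a deterministic $C$, so the limit also holds in $L^1$.

Finally, $p^q=(p^{1-\alpha})^q(p^{2\alpha/a})^{1-q}$, so Hölder's inequality gives $\|p\|_q\le\Phi_\alpha(p)$. The density $p_f$ is almost surely nonconstant. Equality therefore holds exactly when $1-\alpha=2\alpha/a$, that is, when $\alpha=\nu/(3\nu+d)$. Together with the lower bound in Appendix A.4.2, this proves Theorem 8(ii) and the last claim. ∎

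*Proof of Theorem 9(ii).* Let $T$ be large and $k=k_{T+2}$. Work on the event of Lemma 11(b), where each pivot is at least $e^{-Ck}\bar\sigma_t$. For $t<T$, put
$$z_t=\log\bar\sigma_t^2+\log(k_{t+1}!).$$
Lemma 13(a) and $k_{t+2}\le k_{t+1}+1$ give $z_t\ge-Ck$. Lemma 13(b) and $\log T\le Ck$ give $\sum_{t<T}z_t\le CkT$.

Hence, for $0<\delta\le1/2$, one of the last $\lceil\delta T\rceil$ indices has $z_t\le Ck/\delta$. At that index $k_{t+1}\ge(1-\delta)k-C$. By monotonicity and Stirling's formula,
$$\log\bar\sigma_T^2\le-(1-\delta)k\log k+Ck/\delta .$$
Choose $\delta=(\log k)^{-1/2}$. Since $\mathcal L_T\le\min\{1,C\bar\sigma_T\}$,
$$\mathbb E\mathcal L_T\le\exp\big(-\tfrac12k\log k+Ck\sqrt{\log k}\big)+e^{-k^2}.$$
As $k=(d!\,T)^{1/d}+O(1)$, this matches the lower bound in Appendix A.4.2. Both $\log\mathbb E\mathcal L_T$ and $\log\mathfrak R^\star_T$ therefore satisfy (3). ∎

## References

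L. Acerbi. An exploration of acquisition and mean functions in variational Bayesian Monte Carlo. *AABI*, 2019.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

J. El Gammal, N. Schöneberg, J. Torrado, and C. Fidler. Fast and robust Bayesian inference using Gaussian processes with GPry. *JCAP*, 2023(10), 2023.

T. Helin, A. M. Stuart, A. L. Teckentrup, and K. C. Zygalakis. Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures. *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2024.

S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

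D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

M. Kanagawa and P. Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. *NeurIPS*, 2019.

K. Kandasamy, J. Schneider, and B. Póczos. Query efficient posterior estimation in scientific experiments via Bayesian active learning. *Artif. Intell.*, 243, 2017.

T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473, 2022.

H. Kim and D. Sanz-Alonso. Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. *SIAM/ASA J. Uncertain. Quantif.*, 13, 2025.

F. Leja. Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme. *Ann. Polon. Math.*, 4, 1957.

D. Li. Robust surrogate-based Bayesian inference via sampling-based adaptive active learning (SALE). arXiv:2608.00841, 2026.

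L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

J. Qing, H. Moss, and M. Sachs. Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654, 2026.

P. Reiser, J. E. Aguilar, A. Guthke, and P.-C. Bürkner. Uncertainty quantification and propagation in surrogate-based Bayesian inference. *Stat. Comput.*, 35, 2025.

K. Ritter. Asymptotic optimality of regular sequence designs. *Ann. Statist.*, 24, 1996.

A. G. Roberts, M. C. Dietze, and J. H. Huggins. Surrogate-based Bayesian inference: Uncertainty quantification and active learning. arXiv:2603.13646, 2026.

J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Ann. Math. Statist.*, 37, 1966.

G. Santin and B. Haasdonk. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*, 10, 2017.

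N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 58, 2012.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

A. M. Stuart and A. L. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Math. Comp.*, 87, 2018.

H. Wang and J. Li. Adaptive Gaussian process approximation for Bayesian inference with expensive likelihood functions. *Neural Comput.*, 30, 2018.

T. Wenzel, G. Santin, and B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory*, 262, 2021.

H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 41, 1970.
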